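# Causation and Confounding Are Learnable Almost Everywhere, Even When They Are Identifiable Nowhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Any joint distribution of two variables can be produced by either causal direction, and Lin (2020) shows that no method for choosing between the directions converges to the truth on a dense open set. That paper mentions prevalence, the infinite-dimensional counterpart of full Lebesgue measure, as a notion yet to be applied to causal discovery. I apply it and obtain three results. First, a single method, given IID observational data, converges to the true ancestor relation on a prevalent set of all causal Bayes nets, whatever hidden variables there are. If no hidden variable has an observed parent, the entire graph on the observed variables can be recovered. No faithfulness, functional form, smoothness, or prior is assumed, and the variables may be real-valued or integer-valued. Second, for integer-valued variables or Lipschitz mechanisms, one can learn in the same sense whether given pre-treatment covariates block all confounding. For arbitrary densities one cannot. Third, in the unrestricted problem, every method that learns the causal direction on a prevalent set fails on a comeager set. So measure and topology give opposite answers to the question of what observation can teach.

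## 1 Introduction

Take two variables and two rival accounts of their dependence:

$$G_1=\{X\to Y\},\qquad G_2=\{Y\to X\}.$$

The data are IID, nobody intervenes, and the mechanisms are unrestricted. By Bayes' rule, every Bayes net on $G_1$ has a counterpart on $G_2$ with the same joint distribution, and conversely. A method that converges to the truth for one net must fail for its counterpart. Could it still succeed for *almost all* nets on $G_1$ and for *almost all* nets on $G_2$?

With finitely many values it could not, because Bayes' rule is a diffeomorphism between positive probability tables and so preserves null sets. I will show that with infinitely many values it can.

Earlier work has responded to nonidentifiability in three main ways. The first is to settle for the Markov equivalence class. Faithfulness holds almost everywhere in standard finite-dimensional models (Meek 1995, Spirtes et al. 2000) and on a dense open set in nonparametric ones (Boeken et al. 2024). Lin and Zhang (2020) and Lin (2020) explain why a good learner of the equivalence class must succeed on the faithful nets.

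The second is to restrict the mechanisms until the counterparts disappear, as in LiNGAM (Shimizu et al. 2006) and additive noise models (Hoyer et al. 2008, Peters et al. 2014). Without some restriction, observation never determines the results of intervention (Ibeling and Icard 2021).

The third is to postulate how mechanisms are chosen. They may be algorithmically independent (Janzing and Schölkopf 2010), generic with respect to a group (Besserve et al. 2018), or drawn from a specified prior (Dhir et al. 2024). Related postulates detect confounding in high-dimensional linear models (Janzing and Schölkopf 2018) or across several environments (Karlsson and Krijthe 2025).

This paper keeps the full question and all the counterparts, and it specifies no prior. Its starting point is a remark of Lin (2020), who proves that the causal direction cannot be learned on a dense open set, and who lists prevalence among the possible readings of "almost everywhere". Lin argues that the choice among those readings can wait, since each implies denseness. That is right as long as openness is demanded too. Once it is not, the choice decides whether the problem above is solvable.

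Prevalence needs a convex structure, and Lin's Markov mixtures supply one. The graphs $G_1$ and $G_2$ generate the same distributions but *mix* them differently. It is known that specially constructed nonlinear maps of Banach spaces can send a prevalent set to the complement of a prevalent set (Lindenstrauss et al. 2000). It turns out that Bayes' rule behaves in this way.

## 2 Preliminaries

Fix a finite set $\mathcal O$ of observed variables. A **graph** $G$ is a directed acyclic graph on a finite superset of $\mathcal O$, whose other variables are **hidden**. Either all variables range over $\mathbb R$ or all range over $\mathbb N=\{0,1,\dots\}$. Write $\mathsf{An}(\mathbf W)$ for the set $\mathbf W$ together with its ancestors.

A **net** on $G$ is a tuple $\theta=(\theta_W)$ of Markov kernels $\theta_W(\cdot\mid \mathrm{pa})$, one **mechanism** for each variable $W$ given its parents. Nets lie in the Banach space of tuples of bounded signed kernels, normed by

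$$\|\theta\|=\max_W\ \sup_{\mathrm{pa}}\ \|\theta_W(\cdot\mid\mathrm{pa})\|_{\mathrm{TV}} .$$

A convex combination $(1-\epsilon)\theta+\epsilon\theta'$ is a **Markov mixture**.

A net is **Lipschitz** if each map $\mathrm{pa}\mapsto\theta_W(\cdot\mid\mathrm{pa})$ is Lipschitz in total variation. It is **smooth** if, in addition, its mechanisms have $C^\infty$ densities. Over $\mathbb N$, every net is Lipschitz and counts as smooth.

A **learning problem** $(\mathcal O,\mathcal S,\mathcal H)$ has a state space $\mathcal S$ of nets and a set $\mathcal H$ of exclusive and exhaustive hypotheses about the graph. Let $\mathcal S_G$ be the set of nets in $\mathcal S$ with graph $G$. Call $\mathcal S$ **rich** if every nonempty $\mathcal S_G$ is closed under Markov mixtures and contains all smooth nets on $G$. For any collection of graphs, the following spaces are rich:

- all nets over $\mathbb R$, or all nets over $\mathbb N$;
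- all nets with densities, or all nets with $C^r$ densities for a given $r\le\infty$;
- all Lipschitz nets, or all smooth nets.

## 3 Modes of Convergence

A **learning method** $M$ is a measurable map from finite samples of $\mathcal O$ to $\mathcal H$. Its **domain of convergence** $\mathsf{DC}(M)$ consists of the nets under which its probability of outputting the truth tends to one. The domain is **maximal** if no method has a strictly larger one.

Call $E\subseteq\mathcal S_G$ **shy** if there are a Borel set $E'\supseteq E$ and a random net $Q$, with values in a compact subset of $\mathcal S_G$, such that

$$\mathrm{Prob}(\theta+\epsilon Q\in E')=0\quad\text{for every signed tuple }\theta\text{ and every }\epsilon\in\{\tfrac12,\tfrac14,\tfrac18,\dots\}. \tag{1}$$

The complement of a shy set is **prevalent**. The idea is due to Christensen (1972) and Hunt, Sauer, and Yorke (1992), and was adapted to convex sets by Anderson and Zame (2001). When $\mathcal S_G$ is closed, (1) implies shyness in Anderson and Zame's sense. For finite probability tables, it is equivalent to having Lebesgue measure zero.

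Taking $\theta=(1-\epsilon)P$ gives (1) a concrete meaning. Let anyone choose a net $P$, and mix in an arbitrarily small amount of $Q$. With probability one, the result avoids $E$. In particular, prevalent sets are dense. Finite unions of shy sets are shy: if $Q$ and $Q'$ are independent witnesses for two sets, then $(Q+Q')/2$ is a witness for their union, by Fubini's theorem.

Say that $M$ converges to the truth **almost everywhere** if

$$(\text{PREVALENT})\qquad \mathsf{DC}(M)\cap\mathcal S_G\text{ is prevalent in }\mathcal S_G\text{ for every graph }G\text{ that occurs in }\mathcal S. \tag{2}$$

## 4 Application I: Doing without Assuming a Functional Form

Here is the main result.

**Theorem 1.** *Let $(\mathcal O,\mathcal S,\mathcal H)$ be a learning problem with a rich state space.*

1. (POSSIBILITY RESULT) *If the hypotheses specify the ancestor relation on $\mathcal O$, then some method converges to the truth almost everywhere.*
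2. (POSSIBILITY RESULT) *If the hypotheses specify all directed edges among $\mathcal O$, and no hidden variable has an observed parent in any graph of $\mathcal S$, then some method converges to the truth almost everywhere.*

*The methods do not depend on $\mathcal S$ and need no bound on the number of hidden variables. On a prevalent set of nets, they make only finitely many errors with probability one.*

Clause 2 allows arbitrary hidden common causes. When nothing is hidden, it says that the whole graph is learnable almost everywhere.

To see the idea, ask whether $X$ is an ancestor of $Y$. Choose many disjoint cells $I_j$ in the range of $X$, a bounded function $b$, and a small number $\lambda$. Let $z_j$ be a suitably scaled version of

$$\mathbb E\Big[\mathbf 1\{X\in I_j\}\,\big(1+\lambda\,(b(Y)-\mathbb E\,b(Y))\big)\Big],$$

and let $F$ be the average of the phases $e^{i\omega z_j}$.

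**Case A.** $X$ is not an ancestor of $Y$. Then mass added to the mechanism of $X$ on $I_j$ reaches $z_j$ with coefficient exactly one, whatever the net may be. Uniform noise of the right width randomizes the phases, and $F$ is as small as we please if there are enough cells.

**Case B.** $X$ is an ancestor of $Y$. A particular net can still make $F$ small. But moving mass of $X$ *outside* the cells now changes $\mathbb E\,b(Y)$, for almost every net. As a function of the amount moved, $F$ is analytic, and far beyond the range of genuine probabilities all the phases line up. Hence $F$ is rarely very small, with a bound *independent of the number of cells*.

A threshold therefore separates the two cases.

## 5 Application II: Doing without Assuming Unconfoundedness

Can we also learn whether an association is confounded? For arbitrary densities the answer is no.

**Theorem 2 (Impossibility Result).** *Let $(\mathcal O,\mathcal S,\mathcal H)$ be the learning problem in which:*

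- *$\mathcal O=\{X,Y\}$ and the variables are real-valued;*
- *$\mathcal S$ consists of all nets with densities on $\{X\to Y\}$ and on $\{X\to Y,\ X\leftarrow H\to Y\}$;*
- *the hypotheses say which of these graphs is true.*

*No method converges to the truth almost everywhere.*

The obstacle is that the fine digits of $X$ can impersonate a confounder, a device familiar from Shah and Peters (2020). A Lipschitz condition removes it.

Let $X,Y$ be distinct observed variables and $\mathbf Z\subseteq\mathcal O\setminus\{X,Y\}$. Call $(X,Y,\mathbf Z)$ **admissible** if $X\notin\mathsf{An}(\mathbf Z)$ and $Y\notin\mathsf{An}(\mathbf Z\cup\{X\})$. This is the usual arrangement of treatment, outcome, and pre-treatment covariates. A **back-door path** is a path from $X$ to $Y$ whose first edge points into $X$. If $\mathbf Z$ blocks all such paths, in the sense of d-separation, then adjusting for $\mathbf Z$ yields the causal effect of $X$ on $Y$ (Pearl 2009).

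**Theorem 3 (Possibility Result).** *Let $(\mathcal O,\mathcal S,\mathcal H)$ be a learning problem in which:*

- *$\mathcal S$ is rich and contains only Lipschitz nets, with arbitrary hidden variables;*
- *the hypotheses specify the ancestor relation on $\mathcal O$ and, for every admissible triple, whether $\mathbf Z$ blocks all back-door paths.*

*Then some method converges to the truth almost everywhere.*

This covers the space of all nets over $\mathbb N$, where every observed distribution has an unconfounded explanation.

Call $\mathcal O$ **causally sufficient** if no hidden variable reaches two distinct observed variables by directed paths whose intermediate vertices are all hidden.

**Corollary.** *In the state spaces of theorem 3, whether $\mathcal O$ is causally sufficient is learnable almost everywhere.*

## 6 More Modes of Convergence

### 6.1 The Price of Prevalence

Following Lin (2020), now compare nets on a common graph by the total variation distance between their joint distributions. The distributions Markov to a graph form a complete metric space (Lauritzen 2024), so meager sets are topologically negligible in it.

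**Theorem 4.** *Let $|\mathcal O|\ge2$, let $\mathcal S$ consist of all nets without hidden variables (or all such nets with densities), and let the hypotheses specify the graph. Let $M$ have a dense domain of convergence, as it does if it converges almost everywhere. Then:*

1. (NECESSITY RESULT) *If $G$ is Markov equivalent to another graph, then $M$ converges to the truth only on a meager subset of $\mathcal S_G$.*
2. (NECESSITY RESULT) *$\mathsf{DC}(M)$ is not maximal.*

### 6.2 Big Picture

The results compare as follows.

| State space | Direction, prevalent set | Direction, comeager set | Confounding, prevalent set |
|---|---|---|---|
| All nets over $\mathbb N$ | yes | no | yes |
| All nets with densities | yes | no | no |
| All smooth nets over $\mathbb R$ | yes | not treated | yes |

The positive results are about what is possible in the limit. The methods need enormous samples, and their thresholds come from a compactness argument. Prevalence is relative to the operation of Markov mixture, and a shy set may contain nets that we care about. One may therefore read theorems 1 and 3 as an extension of what observation can teach, or as a reason to insist on stability.

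## 7 Conclusion

The familiar defense of faithfulness is that its failures have measure zero. With infinitely many values, the corresponding standard also licenses the inference of causal direction and, for Lipschitz mechanisms, of unconfoundedness. So an appeal to "almost all" cannot by itself explain why observational learning should stop at Markov equivalence. A topological requirement can.

## Broader Impact

The results are theoretical. They do not justify treating any actual observational study as unconfounded.

## Proofs

For a signed tuple $\theta$, define $\mathbb E_\theta$ by iterated integration in a topological order. This is linear in each mechanism. When the mechanisms have total mass one, only the arguments of the integrand and their ancestors matter. The letter $C$ denotes constants that may depend on the graph, the net, and the chosen perturbations, but never on the indices $k$ and $j$. In the lemmas, $\mathcal S$ is rich and $\epsilon\in\{\frac12,\frac14,\dots\}$.

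**Lemma 1 (Small Values).** *For each $K\ge2$ there is $\eta(K)\in(0,e^{-K}]$ with the following property. Let*

$$F(t)=\frac1N\sum_{j=1}^N \exp\big(ic_j+iR_j(t)\big),$$

*where $N$ is arbitrary and the $c_j$ are real. Let each $R_j$ be a quotient of real polynomials on $\mathbb R^3$, with degrees and absolute coefficients at most $K$ and denominator at least $1/K$ on $[0,1]^3$. If $|F|\ge\frac12$ somewhere on this cube, then $\{t\in[0,1]^3:|F(t)|\le\eta(K)\}$ has measure at most $1/K$.*

*Proof.* All denominators have modulus at least $1/(2K)$ on a bounded convex complex neighborhood of the cube that depends only on $K$. So all such $F$ are holomorphic and uniformly bounded there. If the lemma failed, there would be such functions $F_n$ with $|F_n|\le1/n$ on sets of measure greater than $1/K$. By Montel's theorem, a subsequence converges uniformly on the cube to a holomorphic function. The limit has modulus at least $\frac12$ somewhere and vanishes on a subset of the cube of measure at least $1/K$. No analytic function does both. □

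**The construction.** For $k\ge1$ put

$$L_k=2^{k^2},\quad \lambda_k=1/L_k,\quad K_k=2^{k^3},\quad \eta_k=\eta(K_k),\quad N_k=\lceil k^2/\eta_k^2\rceil,\quad \omega_k=2^k\pi .$$

Divide the integers from $2$ onward into consecutive groups. The $k$-th group consists of an **anchor** $a(k)$ and a **block** $J_k$ of $N_k$ further integers. The **cell** $I_l$ is $[l-\eta_k,l+\eta_k]$ if $l$ is in the $k$-th group, and $[l-\frac14,l+\frac14]$ if $l\in\{0,1\}$. Note that $\eta_k<\frac14$.

Let $\nu_l$ be a probability measure on $I_l$ with a $C^\infty$ density (over $\mathbb N$, the point mass at $l$). Let $\varphi_l(x)=\varphi(x-l)$, where $\varphi:\mathbb R\to[0,1]$ is $C^\infty$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac12,\frac12]$. Define

$$b=\varphi_1-\varphi_0,\qquad \gamma=\tfrac12(\nu_1-\nu_0),$$

$$\alpha=\sum_k2^{-k}\nu_{a(k)},\qquad \beta=\sum_k\frac{2^{-k}}{N_k}\sum_{j\in J_k}\nu_j,\qquad \nu=\tfrac14(\nu_0+\nu_1+\alpha+\beta).$$

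Then $\alpha$, $\beta$, $\nu$, and $b\gamma=\frac12(\nu_0+\nu_1)$ are probability measures.

A **direction** is a tuple of signed kernels, each a finite sum of terms $f(\mathrm{pa})\,\mu$. Here $f$ is bounded, Lipschitz, and $C^\infty$, while $\mu=\sum_lc_l\nu_l$ has total mass zero and $|\mu|\le C\nu$.

A net is **spread** if, for some $c>0$, all its mechanisms are at least $c\nu$ at all parent values. If $\theta$ is spread and $T$ is a linear map from $\mathbb R^3$ to directions, then the kernels occurring in $T$ are dominated by multiples of those of $\theta$. Expanding by multilinearity gives, for bounded $g$:

$$\text{every coefficient of the polynomial } t\mapsto\mathbb E_{\theta+Tt}\,g\text{ has modulus at most }C\,\mathbb E_\theta|g|. \tag{3}$$

When only one parameter is needed, $T$ ignores the other two.

**Lemma 2 (Witnesses).** *Let $E\subseteq\mathcal S_G$ be Borel.*

1. *Let $V$ be a random direction, dominated by a fixed multiple of $\nu$, that depends continuously on a random point of a compact metric space. If $\mathrm{Prob}(\theta+\epsilon V\in E)=0$ for all signed $\theta$ and all $\epsilon$, then $E$ is shy.*
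2. *Fix a linear map $T$ as above. Suppose that, for each $\theta\in E$, we have $\theta+Tt\notin E$ for almost all $t$ in some neighborhood of $0$. Then $E$ is shy.*
3. *The nets that are not spread form a shy set.*

*Proof.* For clause 1, let $\bar\nu$ be the net whose mechanisms all equal $\nu$. For large $n$, $Q=\bar\nu+2^{-n}V$ is always a smooth net, and it satisfies (1).

For clause 2, fix $\theta$ and $\epsilon$. The set $\{t:\theta+\epsilon Tt\in E\}$ is null in a neighborhood of each of its points, and hence is null. Apply clause 1 to $V=Tt$, with $t$ uniform on the unit cube.

For clause 3, let $v$ add $\alpha+\beta-\nu_0-\nu_1$ to every mechanism. The nets on a line parallel to $v$ form an interval. At an interior point $\theta$, both $\theta\pm\delta v$ are nonnegative for some $\delta>0$, so every mechanism is at least $4\delta\nu$. Thus at most two nets on the line are not spread, and clause 2 applies. □

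**The scores.** Fix distinct $X,Y\in\mathcal O$ and $\mathbf Z\subseteq\mathcal O\setminus\{X,Y\}$. Let $\chi=\chi_k$ indicate that every variable of $\mathbf Z$ lies in $I_{a(k)}$, with $\chi=1$ if $\mathbf Z$ is empty. For $j\in J_k$, write

$$[g]_j=2^kN_k\,\mathbb E\big[\mathbf 1\{X\in I_j\}\,g\big],\qquad m=\mathbb E\,b(Y),\qquad m_j=\frac{[\chi\, b(Y)]_j}{[\chi]_j}.$$

At any net, the average of $[1]_j$ over $J_k$ is at most $2^k$. At a spread net, $\mathbb E\chi\ge C^{-k}$ and $[\chi]_j\ge C^{-k}$.

A **score** is a sequence $F_k=N_k^{-1}\sum_{j\in J_k}\exp(i\omega_kz_j)$, with one of three choices of $z_j$:

$$\begin{aligned}
(\text{ANCESTOR})\qquad z_j&=(1-\lambda_km)\,[1]_j+\lambda_k[b(Y)]_j,\\
(\text{PARENT})\qquad z_j&=2^km_j,\\
(\text{BACK-DOOR})\qquad z_j&=[\chi]_j/\mathbb E\chi+\lambda_km_j .
\end{aligned}$$

Set $F_k=0$ if a denominator vanishes. The score **cancels** if $|F_k|\le\eta_k/3$ for all large $k$. It **persists** if $|F_k|\ge\eta_k$ for all large $k$. These conditions on a net are Borel, as are being spread and being Lipschitz.

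**Lemma 3 (Estimation).** *For each score there is a test that, at every spread net, almost surely settles on "cancels" if the score cancels and on "persists" if it persists.*

*Proof.* $F_k$ is a function of finitely many expectations of observable quantities bounded by one. At a spread net, the probabilities occurring in its denominators are at least $\lambda_k/N_k$ for all large $k$. Subject to that lower bound, uniform continuity gives a $\delta_k>0$, independent of the net, such that errors below $\delta_k$ in the expectations change $F_k$ by less than $\eta_k/3$.

By Hoeffding's inequality, there are $n_1<n_2<\cdots$ such that all the empirical means from the first $n_k$ observations are this accurate with probability at least $1-2^{-k}$. At sample sizes in $[n_k,n_{k+1})$, report "cancels" exactly when the resulting estimate of $|F_k|$ is below $2\eta_k/3$. The Borel–Cantelli lemma finishes the proof. □

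Let the $\xi_j$, for $j$ in any block, be independent and uniform on $[-1,1]$. Two kinds of noise will be used:

$$\zeta=\sum_k\frac{2^{-k}}{N_k}\sum_{j\in J_k}\xi_j(\nu_j-\nu_0),\qquad \psi(x)=\sum_k2^{-k}\sum_{j\in J_k}\xi_j\varphi_j(x).$$

Adding $\zeta$ to $\theta_X$ defines a random direction of the kind in lemma 2(1). So does adding $\psi(x)\gamma$ to $\theta_Y$, when $X$ is a parent of $Y$.

**Lemma 4 (Cancellation).** *If $z_j=z_j^0+\epsilon\xi_j$ with nonrandom real $z_j^0$, then almost surely $|F_k|\le\eta_k/6$ for all large $k$.*

*Proof.* Once $2^k\epsilon$ is an integer, the terms $\exp(i\omega_kz_j)$ are independent with mean zero. So $|F_k|^2$ has mean $1/N_k$, and $\mathrm{Prob}(|F_k|>\eta_k/6)\le36/k^2$. Apply Borel–Cantelli. □

**Lemma 5 (Persistence).** *Let $\theta$ be spread, $T$ a linear map from $\mathbb R^3$ to directions, and $U$ a neighborhood of $0$. Suppose that for all large $k$ there is a parallelepiped $\Pi_k$, with $U\subseteq\Pi_k\subseteq[-2L_k,2L_k]^3$, such that:*

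1. *each $z_j(\theta+Tt)$ is a real constant plus a quotient of real polynomials in $t$, with degrees at most $C$, absolute coefficients at most $C^k$, and denominator at least $\frac12$ on $\Pi_k$;*
2. *at some point of $\Pi_k$, at least nine tenths of the $z_j$ are within $o(1/\omega_k)$ of a common number.*

*Then the score persists at $\theta+Tt$ for almost all $t\in U$.*

*Proof.* At the point in condition 2, $|F_k|\ge0.8-o(1)$. Parametrize $\Pi_k$ affinely by the unit cube. The quotients occurring in $\omega_kz_j$ then have coefficients at most $C^kL_k^C$, which is below $K_k$ for large $k$. By lemma 1, the set of $t\in U$ with $|F_k|\le\eta_k$ has measure at most $(4L_k)^3/K_k$. This is summable, so Borel–Cantelli applies. □

**Lemma 6 (Ancestors).** *On a prevalent set, the ancestor score cancels if $X$ is not an ancestor of $Y$, and persists if it is.*

*Proof.* Suppose first that $X$ is not an ancestor of $Y$. Take any signed $\theta$ and add $\epsilon\zeta$ to $\theta_X$. We may assume that the result is a net for some value of the noise, since otherwise there is nothing to prove. The number $m$ does not depend on $\theta_X$, and it is the mean of $b(Y)$ under every intervention on $X$. So $[1]_j$ increases by $\epsilon\xi_j$, and $[b(Y)]_j$ increases by $\epsilon\xi_jm$. Hence $z_j$ increases by exactly $\epsilon\xi_j$. Lemmas 4 and 2(1) give the first claim.

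Now suppose that $X=W_0\to W_1\to\dots\to W_n=Y$. Let $\rho(\theta)$ be the integral of $b(Y)$ when $\theta_X$ is replaced by $\gamma$, so that $|\rho|\le1$ at nets. Add $t\,b(W_{l-1})\gamma$ to the mechanism of $W_l$, for $l=1,\dots,n$. Then $\rho$ becomes a polynomial in $t$. Its coefficient of $t^n$ is the total mass of the net in which $W_0,\dots,W_n$ all have the mechanism $b\gamma$, and so equals one. By lemma 2(2), $\{\rho=0\}$ is shy.

Fix a net with $\rho\ne0$, and add $s\gamma$ to $\theta_X$, where $|s|\le1$. This leaves $u_j=[1]_j$ and $v_j=[b(Y)]_j$ unchanged and turns $m$ into $m+s\rho$. Thus $F_k=f(\tau)$, where

$$\tau=1-\lambda_k(m+s\rho)\in[0,2],\qquad f(\tau)=\frac1{N_k}\sum_{j\in J_k}e^{i\omega_k\lambda_kv_j}e^{i\omega_k\tau u_j}.$$

Since $u_j\ge0$, the entire function $f$ is bounded by one on the closed upper half-plane. Put $y=1/(2^{k+2}\omega_k)$. As $|v_j|\le u_j$ and the $u_j$ average at most $2^k$,

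$$|f(iy)-1|\le\omega_k(\lambda_k+y)2^k\le\tfrac12$$

for large $k$. The Poisson–Jensen inequality gives

$$-\log2\le\log|f(iy)|\le\frac1\pi\int_{\mathbb R}\log|f(\tau)|\,\frac{y}{\tau^2+y^2}\,d\tau .$$

Because $\eta_k\le e^{-K_k}$, the set of $\tau\in[0,2]$ with $|f(\tau)|\le\eta_k$ has measure at most $5\pi\log 2/(yK_k)$. The corresponding set of $s$ has measure at most $C4^kL_k/K_k$, which is summable. So the score persists for almost all $s\in[-1,1]$, and lemma 2(2) gives the second claim. □

**Lemma 7 (Parents).**

1. *If $X$ is a parent of $Y$ and $Y\notin\mathsf{An}(\mathbf Z)$, the parent score cancels on a prevalent set.*
2. *If every directed path from $X$ to $Y$ meets $\mathbf Z$, it persists on a prevalent set.*

*Proof.* By lemma 2(3), only spread nets need be considered. For clause 1, add $\epsilon\psi(x)\gamma$ to $\theta_Y$ in an arbitrary signed tuple. If the result is a spread net for some value of the noise, then $[\chi]_j$ is positive and unaffected by the noise. Meanwhile $[\chi b(Y)]_j$ increases by $\epsilon2^{-k}\xi_j[\chi]_j$. So $z_j$ increases by $\epsilon\xi_j$, and lemmas 4 and 2(1) apply.

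For clause 2, fix a spread net. Add $t(\beta-\nu_0)$ to $\theta_X$ and $t(\alpha-\nu_0)$ to the mechanism of each variable in $\mathbf Z$. The terms involving $\nu_0$ contribute nothing on the event $\{X\in I_j,\ \chi=1\}$. So $[\chi]_j$ becomes a polynomial of degree $d=|\mathbf Z|+1$, with nonnegative coefficients and leading coefficient $2^{-k|\mathbf Z|}$.

The coefficient of $t^d$ in $[\chi b(Y)]_j$ is $2^{-k|\mathbf Z|}M_k$, where $M_k$ is the mean of $b(Y)$ when $X$ has the mechanism $\nu_j$ and each variable in $\mathbf Z$ has the mechanism $\nu_{a(k)}$. These replacements cut all directed paths from $X$ to $Y$, so $M_k$ does not depend on $j$.

Divide the numerator and denominator of $m_j$ by the value of $[\chi]_j$ at $t=0$. By (3), condition 1 of lemma 5 holds for $t\in[-\delta,L_k]$, with a fixed small $\delta>0$. At least nine tenths of the $j$ have $[1]_j\le10\cdot2^k$ at $t=0$. For these $j$, (3) shows that $z_j=2^kM_k+O(C^k/L_k)$ at $t=L_k$. So condition 2 holds as well. Lemmas 5 and 2(2) finish the proof. □

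*Proof of Theorem 1.* Run the tests of lemma 3 for the finitely many choices of $X,Y,\mathbf Z$. Declare $X$ an ancestor of $Y$ when the ancestor test reports "persists". Whenever the declarations fit no graph, output a fixed hypothesis. By lemmas 2(3), 3, and 6, on a prevalent set these declarations are almost surely correct from some point on. This proves clause 1.

For clause 2, whenever $X$ is declared an ancestor of $Y$, let $\mathbf Z$ be the set of declared ancestors of $Y$ other than $X$ and $Y$. Draw $X\to Y$ if the parent test for this triple reports "cancels", and draw no other edges. Eventually $\mathbf Z$ is correct. If $X$ is a parent of $Y$, lemma 7(1) applies. Otherwise, the second vertex of any directed path from $X$ to $Y$ differs from $Y$. That vertex is observed, since its parent $X$ is, so it belongs to $\mathbf Z$ and lemma 7(2) applies. □

*Proof of Theorem 2.* Write $\mathcal S_1$ and $\mathcal S_2$ for the nets on the unconfounded and the confounded graph. Embed $\mathcal S_1$ in $\mathcal S_2$ by making $H$ standard normal and letting the other mechanisms ignore it. Suppose that $M$ converges almost everywhere, and let $Q_1,Q_2$ be independent witnesses for its two failure sets. For $P\in\mathcal S_2$, let $f_n(P)$ be the probability that $M$ says "confounded" on $n$ observations from $(P+Q_1)/2$, averaged over $Q_1$. Each $f_n$ is continuous, and $f_n\to0$ pointwise on $\mathcal S_1$.

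The space $\mathcal S_1$ is complete in the norm of section 2. By Baire's theorem, we get a contradiction if, for every $n_0$, the open set

$$\{P\in\mathcal S_1: f_n(P)>\tfrac12\text{ for some }n\ge n_0\}$$

is dense. So fix $P\in\mathcal S_1$ and a small $\epsilon$. By (1) and Fubini's theorem, $Q_2$ has a value $Q$ for which $P'=(1-\epsilon)P+\epsilon Q$ satisfies $f_n(P')\to1$. Fix $n\ge n_0$ with $f_n(P')>\frac34$.

Divide $\mathbb R$ into intervals of length $1/\ell$. Let $h(x)$ be a random step function whose values on these intervals are independent draws from the law of $H$ under $(P'+Q_1)/2$. That law does not depend on $Q_1$. Write $q$ for the densities of $Q$, and put $c_h=\int q(x\mid h(x))\,dx$. This is a sum of independent $[0,1]$-valued terms, with total mean one. Its variance is at most the expectation of the largest mass that $q(\cdot\mid H)$ gives to one interval, which tends to zero as $\ell\to\infty$. Also, the mean of $e^{c_h}$ is at most $e^{e-1}$.

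Define $Q^h\in\mathcal S_1$ by the densities $q(x\mid h(x))/c_h$ and $q(y\mid x,h(x))$, using any fixed density for $X$ if $c_h=0$. The net $P^h=(1-\epsilon)P+\epsilon Q^h$ lies in $\mathcal S_1$, within $2\epsilon$ of $P$.

Fix $Q_1$, and consider the density of $n$ observations from $(P^h+Q_1)/2$. Omitting the division by $c_h$ changes it by at most $n|c_h-1|(1+c_h)^n$ in $L^1$, and the mean of this bound tends to zero. With that omission, its average over $h$ equals the density of $n$ observations from $(P'+Q_1)/2$ at every sample whose $x$-values lie in distinct intervals. Under the latter net, such samples have probability tending to one. Averaging over $Q_1$ and using Fatou's lemma, we find that the mean of $f_n(P^h)$ exceeds $\frac12$ for large $\ell$. So $f_n(P^h)>\frac12$ for some $h$, as required. □

**Lemma 8 (Blocked Back Doors).** *Let $(X,Y,\mathbf Z)$ be admissible and let all nets in $\mathcal S_G$ be Lipschitz. If $\mathbf Z$ blocks all back-door paths, the back-door score cancels on a prevalent set.*

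*Proof.* Add $\epsilon\zeta$ to the mechanism of $X$ in an arbitrary signed tuple. Consider the values of the noise for which the result $\theta$ is a spread Lipschitz net. Since $X\notin\mathsf{An}(\mathbf Z)$, we have $[\chi]_j/\mathbb E\chi=u_j^0+\epsilon\xi_j$ with nonrandom $u_j^0$. It remains to approximate the $m_j$ by nonrandom numbers.

Let $r$ send each cell of the $k$-th group to its center and fix all other points. Define $\tilde\theta_W(\cdot\mid\mathrm{pa})=\theta_W(\cdot\mid r(\mathrm{pa}))$, applying $r$ coordinatewise. By the Lipschitz condition, the joint laws of $\theta$ and $\tilde\theta$ differ by at most $C\eta_k$ in total variation. Under $\tilde\theta$, the rounded variables $r(W)$ form a net on $G$. The event $\{X\in I_j,\ \chi=1\}$ specifies a single value of $(r(X),r(\mathbf Z))$, of positive probability, and $b(Y)=b(r(Y))$. Let

$$\tilde m_j=\mathbb E_{\tilde\theta}\big[b(Y)\mid X\in I_j,\ \chi=1\big].$$

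Modify the rounded net so that the children of $X$ receive the value $j$ whatever $X$ is (the node splitting of Richardson and Robins 2013). This does not change the law on $\{r(X)=j\}$. The modified graph has no edges out of $X$, so $\mathbf Z$ d-separates $X$ from $Y$ in it. Hence $\tilde m_j$ is the mean of $b(Y)$ given $\chi=1$ in the modified net. That mean does not involve the mechanism of $X$, and so is nonrandom.

The expectation of $\mathbf 1\{X\in I_j\}\chi\,(b(Y)-\tilde m_j)$ vanishes under $\tilde\theta$. As the cells are disjoint,

$$\sum_{j\in J_k}\Big|\mathbb E_\theta\big[\mathbf 1\{X\in I_j\}\,\chi\,(b(Y)-\tilde m_j)\big]\Big|\le C\eta_k .$$

Each event $\{X\in I_j,\ \chi=1\}$ has probability at least $C^{-k}/N_k$. So the average of $|m_j-\tilde m_j|$ is at most $C^k\eta_k$. Replacing $m_j$ by $\tilde m_j$ therefore changes $F_k$ by at most $\omega_k\lambda_kC^k\eta_k=o(\eta_k)$. Lemmas 4 and 2 finish the proof. □

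The next lemma uses the completeness of d-separation: if two variables are d-connected given $\mathbf Z$, then they are dependent given $\mathbf Z$ in some binary net on $G$ (Meek 1995; see the proof of Lemma 2 in Boeken et al. 2024).

**Lemma 9 (Covariance).** *Let $A,H\notin\mathbf Z$ be equal or d-connected given $\mathbf Z$, and put $\kappa_k=\mathrm{Cov}(b(A),b(H)\mid\chi_k=1)$. On a prevalent set, there is a $C$ such that $|\kappa_k|\ge C^{-k}$ for all large $k$.*

*Proof.* It suffices to bound from below the modulus of

$$g_k=\mathbb E[\chi]\,\mathbb E[\chi b(A)b(H)]-\mathbb E[\chi b(A)]\,\mathbb E[\chi b(H)]=(\mathbb E\chi)^2\kappa_k .$$

For a binary net $q$, define $g(q)$ by the same formula, with $\chi$ indicating that all of $\mathbf Z$ equals $1$. By completeness, after relabeling values in $\mathbf Z$, $g(q)$ is a nonzero polynomial in the probability tables. (If $A=H$, this is immediate.) So are $\mathbb E_q[\chi b(A)]$ and $\mathbb E_q[\chi b(H)]$, as independent biased coins show. Fix $q$ at which all three are nonzero.

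Represent the binary value $s$ of a variable $W$ by the measure $\nu_{W,s}=\nu_s$ and the function $\varphi_{W,s}=\varphi_s$, with one exception: for $W\in\mathbf Z$, put $\nu_{W,1}=\alpha$ and $\varphi_{W,1}=\sum_k\varphi_{a(k)}$. Define a direction by

$$v_W(\cdot\mid x_{\mathrm{pa}})=\sum_{s,\,s_{\mathrm{pa}}}q_W(s\mid s_{\mathrm{pa}})\Big(\prod_{W'\in\mathrm{pa}}\varphi_{W',s_{W'}}(x_{W'})\Big)(\nu_{W,s}-\beta).$$

Let $\theta$ be a net and let $f$ be one of $1$, $b(A)$, $b(H)$, $b(A)b(H)$. Let $n_f$ be the size of the ancestral set generated by $\mathbf Z$ and the arguments of $f$. Then $\mathbb E_{\theta+tv}[\chi f]$ has degree at most $n_f$ in $t$. Its coefficient of $t^{n_f}$ is the integral of $\chi f$ against the kernels $v_W$ of that set. Every term in which some variable is drawn from $\beta$ vanishes, because either $\chi f$ or the kernel of a child of that variable is then zero. The remaining terms sum to $2^{-k|\mathbf Z|}\mathbb E_q[\chi f]$.

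Put $D=n_{b(A)}+n_{b(H)}$. Inclusion–exclusion gives $n_1+n_{b(A)b(H)}\le D$. So $g_k(\theta+tv)$ has degree $D$ and leading coefficient $c\,4^{-k|\mathbf Z|}$. Here $c=g(q)$ if equality holds, and $c=-\mathbb E_q[\chi b(A)]\,\mathbb E_q[\chi b(H)]$ otherwise. In both cases $c\neq0$. Thus

$$|g_k(\theta+tv)|\ge|c|\,4^{-k|\mathbf Z|}2^{-kD}$$

unless $t$ is within $2^{-k}$ of one of the $D$ complex roots. Apply Borel–Cantelli and lemma 2(2). □

**Lemma 10 (Open Back Doors).** *If $(X,Y,\mathbf Z)$ is admissible and some back-door path is open given $\mathbf Z$, the back-door score persists on a prevalent set.*

*Proof.* Let the path begin $X\leftarrow A$, and put $\mathbf U=\mathsf{An}(\mathbf Z\cup\{X\})$. Then $A\in\mathbf U$ and $Y\notin\mathbf U$. Let $H$ be the last vertex of the path in $\mathbf U$. The edge after $H$ points away from $H$, and all colliders of an open path lie in $\mathbf U$. So the path ends

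$$H=W_0\to W_1\to\dots\to W_n=Y,\qquad W_1,\dots,W_n\notin\mathbf U .$$

The vertices $A$ and $H$ are non-colliders, so they are outside $\mathbf Z$. They are equal or d-connected given $\mathbf Z$. By lemmas 2(3) and 9, we may fix a spread net $\theta$ with $|\kappa_k|\ge C^{-k}$ for large $k$.

Let $T(s_1,s_2,t)$ add $(s_1+s_2b(A))(\beta-\nu_0)$ to $\theta_X$, and add $t\,b(W_{l-1})\gamma$ to the mechanism of $W_l$ for $l=1,\dots,n$. No altered variable lies in $\mathsf{An}(\mathbf Z\cup\{A,H\})$, so the law of $(A,H,\mathbf Z)$ is unchanged. Let $\mu_k$ and $\mu_k'$ be the means of $b(A)$ and $b(H)$ given $\chi=1$, and put $\sigma=s_1+\mu_ks_2$.

Let $u_j$ and $w_j$ be the values of $[\chi]_j/\mathbb E\chi$ and $[\chi b(H)]_j/\mathbb E\chi$ at $\theta$. Then $|w_j|\le u_j$, and the $u_j$ average at most $2^k$. Since $\theta$ is spread and $X\notin\mathsf{An}(\mathbf Z)$, we also have $u_j\ge c$ for a fixed $c>0$. After the perturbation,

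$$\frac{[\chi]_j}{\mathbb E\chi}=u_j+\sigma,\qquad \frac{[\chi b(Y)]_j}{\mathbb E\chi}=t^n\big(w_j+\sigma\mu_k'+s_2\kappa_k\big)+B_j . \tag{4}$$

To obtain the coefficient of $t^n$, observe that $b(Y)\prod_{l=1}^n b(W_{l-1})\gamma(dW_l)=b(H)\prod_{l=1}^n(b\gamma)(dW_l)$. The measures $b\gamma$ are probabilities, and they are assigned to variables outside $\mathbf U$, so they integrate out. The remainder $B_j$ has degree at most one in $(\sigma,s_2)$ and at most $n-1$ in $t$. By (3), its coefficients have modulus at most $Cu_j$.

Let $\Pi_k=\{-c/2\le\sigma\le L_k,\ |s_2|\le L_k,\ |t|\le L_k\}$. Since $|\mu_k|\le1$, this contains a fixed neighborhood of $0$ and lies in $[-2L_k,2L_k]^3$. We have $z_j=u_j+\sigma+\lambda_km_j$. Dividing both quantities in (4) by $u_j$ shows that condition 1 of lemma 5 holds.

For condition 2, take

$$t=L_k^{1/n},\qquad \sigma=t^{1/3},\qquad s_2=\sigma^2/\kappa_k .$$

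This point lies in $\Pi_k$ for large $k$, and $\lambda_kt^n=1$. At least nine tenths of the $j$ have $u_j\le10\cdot2^k$. For these,

$$\lambda_km_j=\frac{\sigma^2+\sigma\mu_k'+w_j}{\sigma+u_j}+O\Big(\frac{C^k\sigma}{t}\Big)=\sigma+\mu_k'-u_j+O\Big(\frac{C^k}{\sigma}\Big).$$

Hence $z_j=2\sigma+\mu_k'+O(C^k/\sigma)$. As $\sigma=2^{k^2/(3n)}$, the error is $o(1/\omega_k)$. Lemmas 5 and 2(2) finish the proof. □

*Proof of Theorem 3.* Learn the ancestor relation as in theorem 1. This determines the admissible triples. For each of them, declare all back-door paths blocked when the back-door test reports "cancels". By lemmas 3, 8, and 10, on a prevalent set all declarations are almost surely correct from some point on. □

*Proof of the Corollary.* For distinct observed $X,Y$ with $Y$ not an ancestor of $X$, let $\mathbf Z$ be the set of observed proper ancestors of $X$. The triple is admissible. It suffices to show that causal sufficiency fails exactly when some such triple has an open back-door path.

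If causal sufficiency fails, some two observed variables are joined by a path $X\leftarrow\dots\leftarrow H\to\dots\to Y$ with hidden interior. Name them so that $Y$ is not an ancestor of $X$. This back-door path is open.

Conversely, follow an open back-door path from $X$ against the arrows as far as possible, to a vertex $H$. The vertices visited after $X$ are non-colliders and proper ancestors of $X$, so they are hidden. Continue along the arrows to the first vertex that is observed or a collider. If it is observed, it differs from $X$, and $H$ violates causal sufficiency. If it is a hidden collider, it has a directed path into $\mathbf Z$. The first observed vertex on that path differs from $X$, and again $H$ violates causal sufficiency. □

*Proof of Theorem 4.* Let $G'\ne G$ be Markov equivalent to $G$. The two graphs generate the same set $\mathcal P$ of joint distributions. Let $\mathcal D_{G'}$ be the set of $P\in\mathcal P$ under which $M$ outputs $G'$ with probability greater than $\frac12$ at infinitely many sample sizes. At each sample size, that probability is continuous in total variation, so $\mathcal D_{G'}$ is a countable intersection of open sets. It is dense by hypothesis, and hence comeager. On it, $M$ does not converge to $G$. This proves clause 1.

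For clause 2, take $G$ and $G'$ to be distinct complete graphs. Then $\mathcal P$ is the complete space of all distributions (or all densities), so Baire's theorem gives some $P\in\mathcal D_G\cap\mathcal D_{G'}$. Under $P$, the method converges to no hypothesis. Modify $M$ to output $G$ whenever the empirical distribution function of the $n$ observations is uniformly within $n^{-1/4}$ of that of $P$. This event has probability tending to one under $P$ and to zero under any other distribution. The modified method converges wherever $M$ did, and also at the nets on $G$ that generate $P$. □
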